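# A PHASE TRANSITION FOR THE DYNAMICAL LOW-RANK APPROXIMATION OF NOISY DATA IN EQUILIBRIUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stabilized dynamical low-rank approximation is compared with the truncated singular value decomposition as an estimate of a constant matrix observed in noise. The noise is a Gaussian Ornstein–Uhlenbeck process whose relaxation rate equals the stabilization parameter. The equilibrium distribution of the approximation is then explicit. In equilibrium, the mean squared error exceeds the smallest error possible at rank $r$ by less than three noise variances per degree of freedom, with no assumption on the singular values. No rank-$r$ function of the current data matrix has this property. For signals of fixed rank at most $r$ with distinct singular values, and proportionally growing dimensions, we find the exact signal strength at which the equilibrium singular vectors become informative. It lies strictly below the Baik–Ben Arous–Péché threshold of the truncated decomposition whenever $r$ is asymptotically less than full rank.

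## 1. Introduction

A time-dependent matrix $A(t)\in\mathbb R^{m\times n}$ can be reduced to rank $r$ in two ways. Truncating its singular value decomposition (SVD) gives a best approximation $[A(t)]_r$. Koch and Lubich [15] instead solve

$$\dot Y=P(Y)\big(\dot A-\alpha(Y-A)\big),\tag{1.1}$$

where $P(Y)$ projects orthogonally onto the tangent space of the manifold $\mathcal M_r$ of rank-$r$ matrices. Their basic method has $\alpha=0$, and $\alpha>0$ is the stabilization of [15, section 6.2].

The analysis in [15] takes $[A(t)]_r$ as the ideal that $Y(t)$ should imitate. Yet the first test problem there is a low-rank matrix with a random perturbation, and for such data one usually wants the unperturbed matrix. This suggests a different question: *which of the two approximations is the better estimate of the signal under the noise?*

We answer it for the data

$$A(t)=X+E(t),\qquad dE=-\alpha E\,dt+\varepsilon\sqrt{2\alpha}\,dW,\qquad \alpha>0.\tag{1.2}$$

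Here $X$ is an arbitrary constant matrix and $W$ is a matrix of independent Brownian motions. The process $E$ is stationary, so $E(t)$ has independent $N(0,\varepsilon^2)$ entries. We read (1.1) in the Stratonovich sense, which corresponds to the limit of smooth data. It becomes

$$dY=\alpha P(Y)(X-Y)\,dt+\varepsilon\sqrt{2\alpha}\,P(Y)\circ dW.\tag{1.3}$$

The use of the same $\alpha$ in (1.1) and (1.2) has a practical meaning. If observations of $X$ in white noise are averaged with forgetting rate $\alpha$, the average is $A(t)$. Equation (1.3) is the minimum-defect approximation [15, section 6.4] of this averaging process. We thus compare truncation during the averaging with truncation after it. Equivalently, in the time $\tau=e^{2\alpha t}$, the matrix $\sqrt\tau\,Y$ solves the basic equation for the data $\sqrt\tau X$ plus Brownian noise.

Let $1\le r<\min(m,n)$, and let $d=r(m+n-r)$ be the dimension of $\mathcal M_r$. The results are as follows.

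(a) The solution never loses rank. Its law tends to the Gaussian density centered at $X$, restricted to $\mathcal M_r$ (Proposition 2.1).

(b) In this equilibrium, for all $X,m,n,r,\varepsilon$,
$$\mathbb E\|Y-X\|^2\le\|[X]_r-X\|^2+(4\log2)\,d\,\varepsilon^2$$
(Theorem 4.1). For $[A(t)]_r$, and for every other rank-$r$ function of $A(t)$, such a bound fails with any constant in place of $4\log 2$ (Proposition 4.2).

(c) Let $m\varepsilon^2\to\mu$, $n\varepsilon^2\to\nu$, and $r\varepsilon^2\to\gamma<\min(\mu,\nu)$. Let $X$ have fixed rank at most $r$ and distinct nonzero singular values. In equilibrium, a component of size $\theta$ shows in the singular vectors of $Y$ exactly when $\theta>\theta_*$, where
$$\frac1{\theta_*^2}=\frac1{\mu+s}+\frac1{\nu+s},\qquad s=\sqrt{\gamma(\mu+\nu-\gamma)}\tag{1.4}$$
(Theorem 4.3). The SVD needs $\theta^2>\sqrt{\mu\nu}$, which is strictly more. For fixed $r$ we have $\theta_*^2<\min(\mu,\nu)$, however large the other dimension is.

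(d) If in (c) $r$ equals the rank of $X$, the limiting error of $Y$ is smaller than that of $[A(t)]_r$ for every such signal. For square matrices the worst-case squared error is halved (Corollary 4.5).

These gains are possible because $Y(t)$ depends on the past of the data.

Earlier error bounds for (1.1) are deterministic. They need control of the singular values [8, 15], or a vector field that is nearly tangent to $\mathcal M_r$ [14]. The noise-free version of (1.3) is a gradient flow, studied for semidefinite matrices in [11]. The stochastic methods of [5, 18] compress a distribution or a random field, which is a different problem.

The threshold for the SVD goes back to Baik, Ben Arous, and Péché [3]. Its rectangular form is in [4], whose resolvent method we use, and the resulting errors are in [9]. The closest work known to us is the high-dimensional analysis of Oja's method and related subspace trackers [21], which finds steady-state transitions at fixed rank. Langevin equations on fixed-rank manifolds have been used for sampling [22], and Gibbs measures on spheres for private principal component analysis [13]. Given the form (1.3), statement (a) follows by standard diffusion theory. To our knowledge, (b)–(d) are new.

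Section 2 derives the equilibrium, and section 3 contains three preparatory lemmas. Statements (b)–(d) are proved in section 4. Section 5 shows that, for square matrices and rank one, the signal is found in time of order $\log n$ from an uninformative start.

*Notation.* We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\|\cdot\|_2$ for the spectral norm. Singular values $\sigma_i$ are in decreasing order. We put $N=m+n-r$.

## 2. The equilibrium distribution

### 2.1. Factorizations and the volume element

Write $Y\in\mathcal M_r$ as $Y=USV^T=KV^T$, where $U,V$ have $r$ orthonormal columns and $K=US$. Under the conditions $U^T\dot U=V^T\dot V=0$ of [15], a tangent matrix has

$$\|\dot Y\|^2=\|\dot S\|^2+\|\dot US\|^2+\|S\dot V^T\|^2=\|\dot K\|^2+\|K\dot V^T\|^2 .$$

In suitable bases $\dot U$ and $\dot V$ have $m-r$ and $n-r$ free rows. Up to constant factors, the Riemannian volume of $\mathcal M_r$ is therefore the image of each of the measures

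$$|\det S|^{m+n-2r}\,dS\,dU\,dV,\qquad \det(K^TK)^{(n-r)/2}\,dK\,dV,\tag{2.1}$$

where $dU$ and $dV$ are uniform distributions.

We measure accuracy by the excess error $\mathcal E(Y)=\|Y-X\|^2-\|[X]_r-X\|^2$. It splits as

$$\mathcal E(KV^T)=\|K-XV\|^2+e(V),\qquad e(V)=\|[X]_r\|^2-\|XV\|^2\ge0.\tag{2.2}$$

### 2.2. Existence and convergence

**Proposition 2.1.** *For every initial value in $\mathcal M_r$, the solution of (1.3) almost surely exists in $\mathcal M_r$ for all $t\geq0$. As $t\to\infty$, its law converges in total variation to the invariant probability measure*

$$\pi(dY)\propto\exp\Big(-\frac{\|Y-X\|^2}{2\varepsilon^2}\Big)\operatorname{vol}(dY).\tag{2.3}$$

*Proof.* The equation $dY=P(Y)\circ dW$ defines Brownian motion on an embedded manifold [12, Chapter 3]. Hence (1.3) has the generator $\alpha L$, where

$$L\phi=\varepsilon^2\Delta\phi+\langle X-Y,\nabla\phi\rangle\tag{2.4}$$

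and $\Delta$ is the Laplace–Beltrami operator of $\mathcal M_r$.

Put $p=m+n-2r\ge2$. If $\phi$ depends only on the singular values, then $\nabla\phi=U(\nabla_S\phi)V^T$. Integration by parts in (2.1) gives

$$\Delta\phi=\Delta_S\phi+p\langle S^{-T},\nabla_S\phi\rangle,$$

with Euclidean derivatives in $S$. In particular, $\Delta\|Y\|^2=2d$ and $\Delta\log|\det S|=(p-1)\|S^{-1}\|^2$.

The positive function $\phi=\|Y\|^2-\log|\det S|$ has compact sublevel sets in $\mathcal M_r$, and

$$L\phi\le 2d\varepsilon^2+2\langle X-Y,Y\rangle-\varepsilon^2(p-1)\|S^{-1}\|^2+\|X\|\,\|S^{-1}\|+r .$$

The right-hand side is bounded above. By Dynkin's formula, the probability that $\phi$ reaches the level $R$ before a given time is $O(1/R)$. This proves global existence.

Up to a constant factor, $L$ is the weighted Laplacian of the connected manifold $(\mathcal M_r,\pi)$. Its heat kernel is symmetric and strictly positive [10]. Symmetry and global existence make $\pi$ invariant. Positivity gives convergence in total variation by Doob's theorem [16]. ∎

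From now on, "in equilibrium" means that $Y$ has the law $\pi$.

## 3. Midpoints, determinants, and a reduction to small matrices

The first two lemmas prepare the error bound. Let $V_0$ consist of $r$ leading right singular vectors of $X$. For almost every $V$, a unique shortest geodesic in the Grassmann manifold joins the ranges of $V_0$ and $V$. Let $V'$ be an orthonormal basis of its midpoint. The behavior of $e$ along these geodesics is also used in [1].

**Lemma 3.1.** *We have $e(V')\le\frac12e(V)$ and $\sigma_i(XV')\ge\sigma_i(XV)/\sqrt2$ for $i\le r$. For every measurable $\phi\geq0$ that depends only on the range of its argument,*

$$\int\phi(V')\,dV\le2^{r(n-r)}\int\phi(V)\,dV.\tag{3.1}$$

*Proof.* By [7], the geodesic is spanned by orthonormal vectors

$$x_j\cos(t\vartheta_j)+y_j\sin(t\vartheta_j),\qquad j=1,\dots,r,\quad 0\le t\le1 .$$

Here $0\le\vartheta_j\le\pi/2$, the $x_j$ form an orthonormal basis of the range of $V_0$, and the $y_j$ are unit vectors orthogonal to that range. The range is invariant under $X^TX$, so $Xx_i\perp Xy_j$ for all $i,j$. Along the geodesic, therefore,

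$$e=\sum_j\big(\|Xx_j\|^2-\|Xy_j\|^2\big)\sin^2(t\vartheta_j).$$

The coefficients are nonnegative, and $\sin^2(\vartheta/2)\le\frac12\sin^2\vartheta$ on $[0,\pi/2]$. This proves the first inequality.

The same orthogonality and $\cos(\vartheta_j/2)\ge1/\sqrt2$ give $\sigma_i(XV')\ge\sigma_i(X)/\sqrt2$. Since $\sigma_i(X)\ge\sigma_i(XV)$, the second inequality follows.

The Grassmann manifold has dimension $r(n-r)$ and nonnegative curvature. By Bishop's comparison theorem [6, Chapter III], the Jacobian $J$ of the exponential map at $V_0$ is nonincreasing along rays up to the cut locus. Integrating over the star-shaped region inside the tangent cut locus, we obtain

$$\int\phi(\exp\tfrac\zeta2)J(\zeta)\,d\zeta\le\int\phi(\exp\tfrac\zeta2)J(\tfrac\zeta2)\,d\zeta\le2^{r(n-r)}\int\phi(\exp\zeta)J(\zeta)\,d\zeta .$$

This is (3.1). ∎

**Lemma 3.2.** *Let $Z\in\mathbb R^{m\times r}$ have independent standard normal entries. Then*

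$$w(C)=\mathbb E\det\big((C+Z)^T(C+Z)\big)^{(n-r)/2}$$

*depends only on the singular values of $C$ and is nondecreasing in each of them.*

*Proof.* By orthogonal invariance we may take the columns of $C$ to be $\sigma_ie_i$. Condition on all columns of $C+Z$ except the $i$th. The determinant is then a constant times the squared distance of that column from the span of the others. This squared distance is noncentral chi-square, with noncentrality proportional to $\sigma_i^2$. It is thus stochastically nondecreasing in $\sigma_i$. ∎

For the third lemma, let $X=U_X\Theta V_X^T$ be a reduced SVD of rank $q$, with $q\le r\le m-q$ and $2q\le n$.

**Lemma 3.3.** *In equilibrium, $Y$ can be realized as $USV^T$ together with $q\times q$ matrices $\Lambda,\Omega,\Xi$, the first two symmetric positive definite, such that*

$$U_X^TU=(\Lambda,\,0),\qquad U_X^TYV_X=\Lambda\Omega\Xi .$$

*On the set where $\|\Lambda\|_2,\|\Xi\|_2<1$, the triple $(\Lambda^2,\Omega^2,\Xi)$ has density proportional to*

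$$\begin{aligned}&(\det\Lambda)^{r-q-1}\det(I-\Lambda^2)^{\frac{m-r-q-1}2}(\det\Omega)^{N-q-1}\det(I-\Xi^T\Xi)^{\frac{n-2q-1}2}\\&\qquad\times\exp\Big(\varepsilon^{-2}\operatorname{tr}\big(\Theta\Lambda\Omega\Xi-\tfrac12\Omega^2\big)\Big).\end{aligned}\tag{3.2}$$

*Given this triple, $SS^T$ is distributed as*

$$M=\begin{pmatrix}\Omega Q\\G\end{pmatrix}\begin{pmatrix}\Omega Q\\G\end{pmatrix}^T.\tag{3.3}$$

*Here $Q\in\mathbb R^{q\times N}$ is uniformly distributed with orthonormal rows, and $G\in\mathbb R^{(r-q)\times N}$ has independent $N(0,\varepsilon^2)$ entries. They are independent of each other and of the triple.*

*Proof.* Let $\pi_0$ be the equilibrium for zero signal. By (2.1), under $\pi_0$ we may take $U,S,V$ independent, with $U,V$ uniform and the law of $S$ orthogonally invariant. The density of $M=SS^T$ is proportional to

$$(\det M)^{(N-r-1)/2}e^{-\operatorname{tr}M/(2\varepsilon^2)}.$$

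Thus $M$ is a Wishart matrix with $N$ degrees of freedom [17, Chapter 3].

Choose an orthogonal matrix $O$, depending on $U$, with $U_X^TUO=(\Lambda,0)$ and $\Lambda$ symmetric positive definite. Replace $(U,S)$ by $(UO,O^TS)$. This preserves the law of $S$ and the independence.

Write the first $q$ rows of $S$ as $\Omega H$ with $HH^T=I$, and put $\Xi=HV^TV_X$. The matrix $VH^T$ is uniform and independent of $(U,S)$. Hence $\Lambda$, $M$, and $\Xi$ are independent.

Now $\Lambda^2$ has a matrix beta law, $\Omega^2$ is the leading block of $M$, and $\Xi$ is distributed as a corner of a uniform orthogonal matrix. Their densities [17, Chapter 3], [19, Chapter 7] give (3.2) with $\Theta=0$. The polar decomposition of the first $q$ rows of a Gaussian $r\times N$ matrix gives (3.3).

Finally, $d\pi/d\pi_0$ is proportional to $\exp(\langle X,Y\rangle/\varepsilon^2)$, and $\langle X,Y\rangle=\operatorname{tr}(\Theta\Lambda\Omega\Xi)$. This factor produces (3.2) and leaves the conditional law of $M$ unchanged. ∎

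## 4. Approximation properties

### 4.1. An error bound without gaps

The following bound allows multiple, small, or zero singular values.

**Theorem 4.1.** *For every $X\in\mathbb R^{m\times n}$, $\varepsilon>0$, and $1\le r<\min(m,n)$, the equilibrium satisfies*

$$\mathbb E\exp\Big(\frac{\mathcal E(Y)}{4\varepsilon^2}\Big)\le2^d.\tag{4.1}$$

*Consequently $\mathbb E\,\mathcal E(Y)\le(4\log2)\,d\varepsilon^2$. Moreover, for $x\ge 0$, the bound $\mathcal E(Y)\le4\varepsilon^2(d\log2+x)$ holds with probability at least $1-e^{-x}$.*

For $X=0$ the left-hand side of (4.1) equals $2^{d/2}$. The exponent is therefore optimal within a factor of two.

*Proof.* By scaling and transposition we may assume $\varepsilon=1$ and $n\le m$. Put

$$I(\beta)=\int e^{-\beta\mathcal E(Y)/2}\operatorname{vol}(dY).$$

The expectation in (4.1) is $I(\frac12)/I(1)$. We use the second measure in (2.1), insert (2.2), and rescale $K$ by $\sqrt\beta$. Since $mr+r(n-r)=d$, this gives

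$$I(\beta)=c\,\beta^{-d/2}\int e^{-\beta e(V)/2}\,w(\sqrt\beta\,XV)\,dV,$$

with $c$ independent of $\beta$. Lemmas 3.1 and 3.2 yield

$$e^{-e(V)/4}\,w(XV/\sqrt2)\le e^{-e(V')/2}\,w(XV').$$

Integrating and applying (3.1), we find

$$I(\tfrac12)\le2^{d/2+r(n-r)}I(1).$$

Since $r(n-r)\le d/2$, this proves (4.1). The other statements follow from the inequalities of Jensen and Markov. ∎

A two-point argument of Le Cam's type shows that the current data alone allow no such bound. A similar loss at small gaps is known in principal component analysis [20].

**Proposition 4.2.** *Let $\widehat X$ be a measurable function of $A(t)$ with rank at most $r$. For every $\sigma>0$ there is an $X$ with $\|X\|_2=\sigma+\varepsilon$ for which $\mathbb E\,\mathcal E(\widehat X)\ge0.4\,\sigma\varepsilon$.*

*Proof.* Let $X$ be diagonal, with $r$ entries $\sigma+\varepsilon$ followed by one entry $\sigma$ and zeros. Let $\widetilde X$ arise by exchanging entries $r$ and $r+1$. By (2.2), the excess errors of any $KV^T$ for these two signals add up to at least

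$$2r(\sigma+\varepsilon)^2-\operatorname{tr}V^T(X^TX+\widetilde X^T\widetilde X)V\ \ge\ (\sigma+\varepsilon)^2-\sigma^2\ \ge\ 2\sigma\varepsilon .$$

The two Gaussian densities of $A(t)$ have centers at distance $\sqrt2\,\varepsilon$. Their pointwise minimum has integral $2\,\mathbb P(N(0,1)>1/\sqrt2)>0.4$. The two expected excess errors therefore add up to at least $0.8\,\sigma\varepsilon$. ∎

### 4.2. The phase transition

Consider a sequence of problems with $\varepsilon\to0$ and

$$m\varepsilon^2\to\mu,\qquad n\varepsilon^2\to\nu,\qquad r\varepsilon^2\to\gamma,\qquad0\le\gamma<\min(\mu,\nu),\tag{4.2}$$

where $\mu,\nu$ are finite. A fixed rank $r$ corresponds to $\gamma=0$. The signal has the SVD

$$X=\sum_{i=1}^q\theta_iu_iv_i^T,\qquad\theta_1>\dots>\theta_q>0,\qquad q\le r,\tag{4.3}$$

with $q$ and the $\theta_i$ fixed. Put $\delta=\mu+\nu-\gamma$, so that $s=\sqrt{\gamma\delta}$, and define

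$$h(k)=\frac{k(k+\mu)(k+\nu)}{(k+\gamma)(k+\delta)},\qquad k>0.$$

This function increases strictly to infinity, because $k/(k+\gamma)$ and $(k+\mu)/(k+\delta)$ are nondecreasing. Let $k_i$ be the positive solution of $h(k)=\theta_i^2$. If there is none, put $k_i=0$. This happens only when $\gamma=0$ and $\theta_i^2\le\mu\nu/\delta$.

Substitution gives $h(s)=\theta_*^2$, understood as a limit if $s=0$. Hence $\theta_i>\theta_*$ if and only if $k_i>s$.

**Theorem 4.3.** *Assume (4.2) and (4.3). Let $Y$ be in equilibrium, with singular vectors $\hat u_j,\hat v_j$, $j\le r$. The following limits hold in probability. If $\theta_i>\theta_*$, then*

$$\sigma_i(Y)^2\to\frac{(k_i+\gamma)(k_i+\delta)}{k_i},\qquad(u_i^T\hat u_i)^2\to\frac{k_i^2-s^2}{k_i(k_i+\mu)},\qquad(v_i^T\hat v_i)^2\to\frac{k_i^2-s^2}{k_i(k_i+\nu)}.$$

*If $\theta_i\le\theta_*$, then*

$$\sigma_i(Y)\to\sqrt\gamma+\sqrt\delta,\qquad\max_{j\le r}|u_i^T\hat u_j|\to0,\qquad\max_{j\le r}|v_i^T\hat v_j|\to0.$$

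We first identify the limits of the small matrices of Lemma 3.3, whose dimension conditions hold for small $\varepsilon$.

**Lemma 4.4.** *Under (4.2) and (4.3), the matrices $\Lambda,\Omega,\Xi$ converge in probability to the nonnegative diagonal matrices with entries given by*

$$\lambda_i^2=\frac{k_i+\gamma}{k_i+\mu},\qquad\omega_i^2=k_i+\delta,\qquad\xi_i^2=\frac{k_i}{k_i+\nu}.\tag{4.4}$$

*Proof.* We apply Laplace's method to (3.2). The limiting exponent is

$$\begin{aligned}\Psi={}&\gamma\log\det\Lambda+\tfrac{\mu-\gamma}2\log\det(I-\Lambda^2)+\delta\log\det\Omega-\tfrac12\operatorname{tr}\Omega^2\\&+\tfrac\nu2\log\det(I-\Xi^T\Xi)+\operatorname{tr}(\Theta\Lambda\Omega\Xi).\end{aligned}$$

We omit the first term if $\gamma=0$. On the closure of its domain, $\Psi$ is upper semicontinuous and has compact superlevel sets.

(a) For $q=1$, write $\psi_\theta(\lambda,\omega,\xi)$ for $\Psi$, and maximize over nonnegative arguments. At a maximizer, put $k=\theta\lambda\omega\xi$. Stationarity under scaling of each variable gives

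$$k+\gamma=\frac{(\mu-\gamma)\lambda^2}{1-\lambda^2},\qquad k+\delta=\omega^2,\qquad k=\frac{\nu\xi^2}{1-\xi^2}.$$

These are the relations (4.4). Inserting them into $k^2=\theta^2\lambda^2\omega^2\xi^2$ shows that $k=0$ or $h(k)=\theta^2$.

If $\gamma>0$, then $k=0$ is impossible: it gives $\xi=0$ and $\partial_\xi\psi_\theta=\theta\lambda\omega>0$.

If $\gamma=0$, then $k=0$ gives the point $(0,\sqrt\delta,0)$. There the quadratic part in $(\lambda,\xi)$ is

$$-\tfrac\mu2\lambda^2-\tfrac\nu2\xi^2+\theta\sqrt\delta\,\lambda\xi .$$

For $\theta^2\delta>\mu\nu$ this point is not a maximum. For $\theta^2\delta\le\mu\nu$ it is the only candidate. In every case the maximizer is unique and is given by (4.4).

(b) For general $q$, let $\lambda_i,\omega_i,\xi_i$ denote the singular values of $\Lambda,\Omega,\Xi$, and put $B=\Lambda\Omega\Xi$. The inequalities of Ky Fan and Horn give

$$\sum_{i\le j}B_{ii}\le\sum_{i\le j}\sigma_i(B)\le\sum_{i\le j}\lambda_i\omega_i\xi_i,\qquad j\le q.$$

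Summation by parts yields $\Psi\le\sum_i\psi_{\theta_i}(\lambda_i,\omega_i,\xi_i)$. Hence the diagonal matrices of the lemma maximize $\Psi$.

At any maximizer the singular values must satisfy (4.4). Since the $\theta_i$ are distinct and positive, we must also have $B_{ii}=\lambda_i\omega_i\xi_i$ for every $i$.

If $k_1>0$, then $B_{11}$ is the positive product of the three spectral norms. This forces, in turn,

$$\Lambda e_1=\lambda_1e_1,\qquad \Omega e_1=\omega_1e_1,\qquad \Xi e_1=\Xi^Te_1=\xi_1e_1 .$$

We split off the first coordinate and repeat as long as $k_i>0$. On any remaining block, the singular values force $\Lambda=\Xi=0$ and $\Omega=\sqrt\delta I$. The maximizer is therefore unique.

(c) Write (3.2) as $e^{\Psi_\varepsilon/\varepsilon^2}$ times the fixed integrable density $(\det\Lambda)^{-1}e^{-\operatorname{tr}\Omega^2}$. Then $\Psi_\varepsilon$ has the same form as $\Psi$, with convergent coefficients. For small $\varepsilon$, the coefficients of the logarithms are nonnegative.

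It follows that $\Psi_\varepsilon\to\Psi$ locally uniformly in the interior, and that $\limsup\Psi_\varepsilon(x_\varepsilon)\le\Psi(x)$ when $x_\varepsilon$ tends to a boundary point $x$. Also, $\Psi_\varepsilon\le C-\frac14\operatorname{tr}\Omega^2$.

Fix a neighborhood of the maximizer. For some $\eta>0$ and all small $\varepsilon$, we then have $\Psi_\varepsilon\le\max\Psi-2\eta$ outside this neighborhood, and $\Psi_\varepsilon\ge\max\Psi-\eta$ on a fixed interior ball. The probability of lying outside the neighborhood is thus $O(e^{-\eta/\varepsilon^2})$. ∎

*Proof of Theorem 4.3.* By transposition it suffices to treat the singular values and the left singular vectors. The $\sigma_j(Y)^2$ are the eigenvalues of $M$ in (3.3), and $U$ maps its eigenvectors to the $\hat u_j$.

(a) Let $R(z)$ be the leading $q\times q$ block of $(z-M)^{-1}$. The Schur complement formula gives

$$R(z)^{-1}=z\big(I-\Omega Q(z-G^TG)^{-1}Q^T\Omega\big).\tag{4.5}$$

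Put $z_\pm=(\sqrt\delta\pm\sqrt\gamma)^2$. The map

$$z=\frac{(\kappa+\gamma)(\kappa+\delta)}\kappa=\kappa+\gamma+\delta+\frac{s^2}\kappa$$

sends $|\kappa|>s$ bijectively onto $\mathbb C\setminus[z_-,z_+]$.

We use two standard facts about Gaussian matrices [2]. First, $\|G\|_2^2\le z_++o(1)$ in probability. Second, by the Marchenko–Pastur law,

$$N^{-1}\operatorname{tr}(z-G^TG)^{-1}\to\frac1{\kappa+\delta}$$

for nonreal $z$ and for $z>z_+$. For $\gamma=0$ this limit is $1/z$, and it follows from $\operatorname{rank}G=o(N)$.

Since $Q$ is uniform and independent of $G$, the matrix $Q(z-G^TG)^{-1}Q^T$ tends in probability to $(\kappa+\delta)^{-1}I$. Lemma 4.4 now gives

$$R(z)^{-1}\to\operatorname{diag}\Big(\frac{(\kappa+\gamma)(\kappa-k_i)}\kappa\Big).\tag{4.6}$$

(b) Let $z>z_+$ be such that $\kappa$ differs from all $k_i$. With probability tending to one, $z-GG^T$ is positive definite. The number of eigenvalues of $M$ above $z$ then equals the number of negative eigenvalues of (4.5). By (4.6), this number tends to $\#\{i:k_i>\kappa\}$.

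Hence each $k_i>s$ produces exactly one isolated eigenvalue, and $\sigma_i(Y)^2\to z(k_i)$. All other eigenvalues are at most $z_++o(1)$.

For $k_i\le s$, the matching lower bound on $\sigma_i(Y)^2$ follows from interlacing. If $\gamma>0$, use the block $GG^T$, whose $i$th eigenvalue tends to $z_+$. If $\gamma=0$, use the block $\Omega^2$ and Lemma 4.4.

(c) Since $U_X^TU=(\Lambda,0)$, we have for nonreal $z$

$$\sum_{j\le r}\frac{(u_i^T\hat u_j)^2}{z-\sigma_j(Y)^2}=\big(\Lambda R(z)\Lambda\big)_{ii}\ \to\ F_i(z)=\frac{k_i+\gamma}{k_i+\mu}\cdot\frac\kappa{(\kappa+\gamma)(\kappa-k_i)}.$$

Thus the measure with masses $(u_i^T\hat u_j)^2$ at the points $\sigma_j(Y)^2$ converges weakly, in probability, to the measure with Stieltjes transform $F_i$.

If $k_i>s$, the residue of $F_i$ at $z(k_i)$ is

$$\frac{k_i}{k_i+\mu}\Big(1-\frac{s^2}{k_i^2}\Big).$$

By (b), only the $i$th eigenvalue approaches that point. This gives the stated overlap.

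Now let $k_i\le s$. If $\gamma=0$, then $F_i=0$. If $\gamma>0$, then $|\kappa+\gamma|\ge s-\gamma>0$, so $F_i$ is bounded when $k_i<s$. When $k_i=s$, the identity $z-z_+=(\kappa-s)^2/\kappa$ shows that $F_i$ is unbounded only near $z_+$, where it is $O(|z-z_+|^{-1/2})$.

In each of these cases the limiting measure has no atoms. The largest of the masses therefore tends to zero. ∎

### 4.3. Comparison with the best approximation

The known limits for the leading singular values and vectors of $A(t)$ [4] are those of Theorem 4.3 at the formal endpoint $\gamma=\min(\mu,\nu)$. There $k_i=\theta_i^2$ and $\theta_*^2=s=\sqrt{\mu\nu}$. Since

$$s^2=\mu\nu-(\mu-\gamma)(\nu-\gamma),$$

the threshold (1.4) increases strictly with $\gamma$ and reaches that of the SVD only at full rank. In this sense, overapproximation makes weak components harder to see. For $\mu=\nu=1$,

$$\theta_*^2=\tfrac12\Big(1+\sqrt{\gamma(2-\gamma)}\Big).$$

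This equals $\frac12$ at fixed rank and $\frac45$ at $r=n/5$, compared with $1$ for the SVD.

For $r=q$, the squared error of the best approximation is known [9] to satisfy

$$\|[A(t)]_r-X\|^2\to r(\mu+\nu)+\sum_ib(\theta_i),\qquad b(\theta)=\begin{cases}2\sqrt{\mu\nu}+\theta^2,&\theta^2\le\sqrt{\mu\nu},\\3\mu\nu/\theta^2,&\theta^2>\sqrt{\mu\nu}.\end{cases}$$

**Corollary 4.5.** *Assume (4.2) and (4.3) with $r=q$. In equilibrium,*

$$\|Y-X\|^2\to r(\mu+\nu)+\sum_i(\theta_i^2-k_i)\quad\text{in probability},$$

*and $\theta_i^2-k_i<b(\theta_i)$ for every $i$. The supremum of this limit over the signals is*

$$r\Big(\mu+\nu+\frac{\mu\nu}{\mu+\nu}\Big),$$

*compared with $r(\mu+\nu+3\sqrt{\mu\nu})$ for the best approximation. For $\mu=\nu=1$ these values are $\frac52r$ and $5r$.*

*Proof.* Here $\gamma=0$ and $\delta=\mu+\nu$. Lemma 4.4 gives

$$\|Y\|^2=\operatorname{tr}\Omega^2\to\sum_i(k_i+\delta),\qquad \langle X,Y\rangle\to\sum_ik_i,$$

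which proves the limit.

The quantity $\theta^2-k$ equals $\theta^2$ below the threshold and $\mu\nu/(k+\delta)$ above it. Its maximum is $\theta_*^2=\mu\nu/\delta$, attained at the threshold. Since this is at most $\delta$, we have $k+\delta\ge\theta^2$. Therefore $\theta^2-k\le\min(\theta^2,\mu\nu/\theta^2)<b(\theta)$. ∎

## 5. The time needed to find the signal

In section 4, time tends to infinity before the dimensions do. For $m=n$ and $r=q=1$, we now show that the informative state is reached quickly.

Normalize $(n-1)\varepsilon^2=1$, so that $\theta_*^2=\frac12$. Write $X=\theta uv^T$ and $Y=\sigma\hat u\hat v^T$, and put $x=u^T\hat u$ and $y=v^T\hat v$. For $\theta>\theta_*$, the limiting equilibrium values are

$$\sigma=\sqrt{k_1+2},\qquad x=y=\pm\sqrt{k_1/(k_1+1)}.\tag{5.1}$$

**Proposition 5.1.** *Let $\theta^2>\frac12$. Let $\mathcal U$ be an open neighborhood of the two points (5.1), and let $\mathcal K\subset(0,\infty)\times(-1,1)^2$ be compact. There is a constant $C$ such that, for all large $n$, all $T>0$, and every initial $(\sigma,x,y)\in\mathcal K$, the process enters $\mathcal U$ by time $T/\alpha$ with probability at least*

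$$1-C\,(T^{-1}+n^{-1})\log n .$$

In particular, the initial overlaps may be exactly zero.

*Proof.* Take $\alpha=1$. The metric on $\mathcal M_1$ is $d\sigma^2+\sigma^2(\|d\hat u\|^2+\|d\hat v\|^2)$. On functions of $(\sigma,x,y)$, the generator (2.4) therefore reads

$$L=\psi_\sigma\partial_\sigma+\varepsilon^2\partial_\sigma^2+\frac{1-x^2}{\sigma^2}\big(\psi_x\partial_x+\varepsilon^2\partial_x^2\big)+\frac{1-y^2}{\sigma^2}\big(\psi_y\partial_y+\varepsilon^2\partial_y^2\big),$$

where subscripts denote partial derivatives of

$$\psi=2\log\sigma-\tfrac12\sigma^2+\tfrac12\log(1-x^2)+\tfrac12\log(1-y^2)+\theta\sigma xy.$$

By the calculation in Lemma 4.4(a), the critical points of $\psi$ are the points (5.1) and the saddle $(\sqrt2,0,0)$. On the compact set $\mathcal K'=\{\psi\ge\min_{\mathcal K}\psi-1\}$,

$$L\psi\ge c|\nabla\psi|^2-C\varepsilon^2.\tag{5.2}$$

To treat the saddle, put

$$\ell=x+y,\qquad\rho=\frac{\theta(1-xy)}\sigma-\frac1{\sigma^2},\qquad D=\frac{2-x^2-y^2}{\sigma^2}.$$

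Then $L\ell=\rho\ell$. For a constant $a>0$, let $\chi=\frac12\log(a\varepsilon^2+\ell^2)$ and $f=\ell^2/(a\varepsilon^2+\ell^2)$. Direct differentiation gives

$$L\chi=\rho f+\frac Da(1-f)(1-2f)\ge\Big(\rho-\frac{3D}a\Big)f+\frac Da .$$

At the saddle, $D=1$ and $\rho=\theta/\sqrt2-\frac12>0$. For a large fixed $a$, the function $L\chi$ thus has a positive lower bound near the saddle and is bounded below on $\mathcal K'$. Both bounds are uniform in $\varepsilon$.

Together with (5.2), this gives $L(\chi+C'\psi)\ge c'>0$ on $\mathcal K'\setminus\mathcal U$, for suitable constants and small $\varepsilon$. The oscillation of $\chi+C'\psi$ on $\mathcal K'$ is $O(\log n)$. By Dynkin's formula, the exit time $\tau$ from $\mathcal K'\setminus\mathcal U$ satisfies $\mathbb E\tau=O(\log n)$.

An exit through the boundary of $\mathcal K'$ requires $\psi$ to decrease by at least $1$. Up to time $\tau$, the drift of $\psi$ is at least $-C\varepsilon^2$, and its martingale part has variance at most $C\varepsilon^2\mathbb E\tau$. Such an exit therefore has probability $O(n^{-1}\log n)$. Markov's inequality for $\tau$ completes the proof. ∎

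## 6. Conclusions and outlook

For the data (1.2), the dependence of the dynamical approximation on its history is a statistical advantage. In equilibrium it gives an error bound with leading constant one and no gap condition. In the regime (4.2)–(4.3), it also recovers components with $\theta_*^2<\theta^2\le\sqrt{\mu\nu}$, which the leading singular vectors of the data miss.

The results concern constant signals and a stabilization parameter equal to the relaxation rate of the noise. Other values of the parameter, and moving signals, are not covered. Nor have we bounded the time to equilibrium, apart from the hitting time in Proposition 5.1. For Theorem 4.1 this time must depend on the signal, because the argument of Proposition 4.2 also applies to data observed on a bounded interval.
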